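\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\numberwithin{equation}{section}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\TT{\mathbb T}
\def\FF{\mathcal F}
\def\CC{\mathcal C}
\def\DD{\mathcal D}
\def\JJ{\mathcal J}
\def\II{\mathcal I}
\def\NN{\mathcal N}
\def\VV{\mathcal V}
\def\eps{\varepsilon}

\begin{document}

\title{A H\"ormander theorem for conditional McKean-Vlasov jump diffusions with arbitrary infinite L\'evy measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the law of a McKean-Vlasov jump diffusion, conditioned on a common Brownian noise, has a density. For bounded smooth coefficients we prove that a Lie bracket condition on the joint dynamics of the state and its conditional law is sufficient. The L\'evy measures need only have infinite mass, and no private Brownian motion is required. Thus the conditional law can be absolutely continuous although the only noise left after conditioning is a L\'evy process with singular marginals. The proof rests on an approximate integration by parts in the jump times, with respect to which the state is in general nowhere differentiable.

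We also prove the following:
\begin{itemize}
\item For analytic coefficients that depend neither on time nor on the law, the bracket condition is necessary and sufficient for absolute continuity from every starting point and for all infinite L\'evy measures of index below one.
\item On a torus, for bounded jump coefficients with Lipschitz constant at most $1/2$ and under a stronger, uniform bracket condition, the density is smooth if the rate of jumps larger than $\eta$ grows faster than $\log(1/\eta)$. A logarithmic rate is not enough.
\end{itemize}
\end{abstract}

\textbf{Keywords:} Jump diffusion; common noise; conditional McKean-Vlasov equation; stochastic Fokker-Planck equation; H\"ormander condition; singular L\'evy measure.

\section{Introduction}
A conditional McKean-Vlasov jump diffusion describes one member of a large population that is exposed to a common Brownian noise and to private shocks. Agram \& \O ksendal \cite{AO} showed that the law $\mu_t$ of the state given the common noise solves a stochastic Fokker-Planck equation. In their Section 5 they \emph{assume} that $\mu_t$ has a density for all $t>0$, and obtain an SPDE for it. Since the state starts from a point, this density has to be created by the equation. We study when that happens.

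For continuous diffusions, conditional densities under H\"ormander conditions go back to Bismut \& Michel \cite{BM} and Kusuoka \& Stroock \cite{KS}; see also Krylov \cite{Kr}. There the regularity comes from an unobserved Brownian motion. For filtering with jumps, Davie et al \cite{DGG} show that an initial density is propagated. For unconditional laws of jump equations there is a large literature, including Picard \cite{P}, Cass \cite{Ca}, Song \& Zhang \cite{SZ} and Hao et al \cite{HPZ}. These papers need a Brownian component, a L\'evy density, or a power lower bound on the small jumps. Jourdain et al \cite{JMW} and Chen et al \cite{CRZ} treat McKean-Vlasov equations without common noise.

The closest works are those of Nourdin \& Simon \cite{NS} and Kulik \cite{K1,K2}; see also Bally \& Cl\'ement \cite{BC}. They found that a drift can make the unconditional law absolutely continuous for any infinite L\'evy measure, and Kulik identified a logarithmic threshold for smoothness. Their method is to differentiate the solution with respect to a jump time. For conditional laws this fails. When the common noise is frozen, the state depends on a jump time as roughly as a Brownian path does, and the frozen path cannot be perturbed either.

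Our contributions are the following:
\begin{itemize}
\item For bounded smooth coefficients and arbitrary infinite L\'evy measures, $\mu_t$ is absolutely continuous wherever a family $\JJ$ of brackets spans $\RR^d$ (Theorem \ref{main}). The family is generated by the private Brownian fields and by the brackets of the common noise with the jump fields. If the L\'evy measures have index below one, the brackets of the drift with the jump fields are generators too.
\item The brackets contain derivatives with respect to the law. The mean-field interaction can therefore create a density when all ordinary Lie brackets vanish. This occurs in the models of \cite{AO} (Section \ref{ex}).
\item For analytic coefficients independent of time and law, the condition is necessary if a density is required for all infinite L\'evy measures of index below one (Theorem \ref{conv}).
\item For periodic coefficients with jumps as in the abstract, uniformly spanning Brownian brackets and a superlogarithmic jump rate give a smooth density (Theorem \ref{smooth}). The jumps may have infinite variation.
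\end{itemize}
The main new tool is Lemma \ref{ibp}, which replaces the missing derivative in the jump time. It implies that averaging over the times of finitely many suitable jumps gains a fixed fraction of a derivative, however small the jumps are. Infinite activity lets us repeat this until a Dirac mass has become an $L^2$ function.

Several ingredients are borrowed. Adding atoms to a Poisson measure is Picard's device \cite{P}, and proving regularity by comparison with a frozen model is due to Fournier \& Printems \cite{FP}. Smoothing by averages over curves is familiar from Christ et al \cite{CNSW} and, for irregular paths, from Catellier \& Gubinelli \cite{CG}. Lemma \ref{span} adapts an argument of Bismut \cite{B}. Our results do not contain those of \cite{NS,K1,K2}, which need much less smoothness.

Section 2 contains the setting, and Section 3 the integration by parts. Absolute continuity, its converse and smoothness are proved in Sections 4, 5 and 6. Section 7 gives examples.

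\section{Preliminaries}
\subsection{The equation}
Let $B=(B_1,\dots,B_m)$ be a Brownian motion and let $N_1,\dots,N_k$ be Poisson random measures, all independent. Their L\'evy measures $\nu_\ell$ live on $\RR\setminus\{0\}$ and satisfy $\int(\zeta^2\wedge1)\nu_\ell(d\zeta)<\infty$. The common noise is $(B_1,\dots,B_{m_0})$, where $1\le m_0\le m$. It is defined on $(\Omega^0,P^0)$, and the remaining, private, noise on $(\Omega^1,P^1)$. We put $P=P^0\otimes P^1$ and let $(\FF_t)$ be the augmented filtration of $(B,N)$. On $[0,T]$ consider
\begin{align}\label{MV}
dX(t)&=\alpha(t,X(t),\mu_t)dt+\sum_{i=1}^m\beta_i(t,X(t),\mu_t)dB_i(t)\nonumber\\
&\quad+\sum_{\ell=1}^k\int\gamma_\ell(t,X(t^-),\mu_t,\zeta)\widetilde N_\ell(dt,d\zeta),\qquad X(0)=x_0\in\RR^d,
\end{align}
where $\mu_t(\omega^0)$ is the law of $X(t)(\omega^0,\cdot)$ under $P^1$.

The linear derivative $\delta F(\mu;v)$ of a function of a probability measure is defined by
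\[
F(\mu')-F(\mu)=\int_0^1\langle\mu'-\mu,\delta F(\mu+\theta(\mu'-\mu);\cdot)\rangle d\theta,\qquad \delta F(\mu;0)=0 .
\]
Let $\CC$ be the class of functions $F(t,y,\mu)$, with $y$ in a Euclidean space, such that each $\delta^jF$, $j\ge0$, exists and is smooth in $(t,y,v_1,\dots,v_j)$, with all derivatives (including order zero) bounded and jointly continuous. Measures carry the weak topology. Throughout we assume:
\begin{itemize}
\item[(A)] $\alpha,\beta_i,\gamma_\ell\in\CC$, each $\gamma_\ell$ vanishes at $\zeta=0$, and each $\nu_\ell$ has infinite mass.
\end{itemize}
The coefficients are then Lipschitz, so \eqref{MV} has a unique strong solution. Let $L=L_{t,\mu}$ be the generator in $x$ of \eqref{MV}. The Fokker-Planck equation of \cite{AO}, obtained by applying $\EE^1$ to It\^o's formula, reads
\begin{equation}\label{FPE}
d\langle\mu_t,g\rangle=\langle\mu_t,Lg\rangle dt+\sum_{i\le m_0}\langle\mu_t,\beta_i\cdot\nabla g\rangle dB_i(t).
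\end{equation}

\subsection{Brackets in the state and the law}
For $F\in\CC$ put $D_iF=\langle\mu,\beta_i\cdot\nabla_v\delta F\rangle$ if $1\le i\le m_0$, put $D_iF=0$ if $i>m_0$, and put
\[
D_0F=\partial_tF+\langle\mu,L\delta F\rangle+\tfrac12\sum_{i\le m_0}\Big(\langle\mu\otimes\mu,(\beta_i\cdot\nabla_{v_1})(\beta_i\cdot\nabla_{v_2})\delta^2F\rangle-D_i^2F\Big).
\]
These operators preserve $\CC$ and obey the first order chain rule, and
\begin{equation}\label{ito}
dF(t,y,\mu_t)=D_0F\,dt+\sum_{i\ge1}D_iF\circ dB_i(t)
\end{equation}
in the Stratonovich sense. See the Appendix.

We say that the jumps are \emph{thin} (have index below one) if there is $p<1$ with $\int(|\zeta|^p\wedge1)\nu_\ell(d\zeta)<\infty$ for all $\ell$. In that case we put $\vartheta=0$ and $\II=\{0,\dots,m\}$. Otherwise we put $\vartheta(\zeta)=\zeta1_{|\zeta|\le1}$ and $\II=\{1,\dots,m\}$. For a smooth integrand with $g(0)=0$ we write
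\[
\int g\,\widehat N_\ell(dt,d\zeta)=\int g\,\widetilde N_\ell(dt,d\zeta)+\int\big(g(\zeta)-\vartheta(\zeta)g'(0)\big)\nu_\ell(d\zeta)dt .
\]
Thus $\widehat N=N$ for thin jumps. With $V_\ell=\partial_\zeta\gamma_\ell|_{\zeta=0}$ and
\[
\beta_0=\alpha-\tfrac12\sum_{i\ge1}(\nabla\beta_i\,\beta_i+D_i\beta_i)-\sum_\ell\int(\gamma_\ell-\vartheta V_\ell)\nu_\ell(d\zeta),
\]
equation \eqref{MV} becomes
\begin{equation}\label{str}
dX=\beta_0\,dt+\sum_{i\ge1}\beta_i\circ dB_i+\sum_\ell\int\gamma_\ell\,\widehat N_\ell(dt,d\zeta).
\end{equation}
For small $\zeta$ the jump map $\Gamma_{\ell,\zeta}(x)=x+\gamma_\ell(t,x,\mu,\zeta)$ is a diffeomorphism. Define
\[
V_\ell^\zeta=(\partial_\zeta\Gamma_{\ell,\zeta})\circ\Gamma_{\ell,\zeta}^{-1},\qquad V_{\ell,n}=\partial_\zeta^nV_\ell^\zeta|_{\zeta=0}\quad(n\ge0),
\]
so that $V_{\ell,0}=V_\ell$. For vector fields put $[G,F]=\nabla F\,G-\nabla G\,F$ and
\[
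\DD_iF=[\beta_i,F]+D_iF,\qquad 0\le i\le m.
\]
This is the Lie bracket with the $i$-th vector field of the system $(t,X(t),\mu_t)$.

\begin{definition}
Let $\JJ$ be the smallest vector space which contains
\[
\beta_i\quad(i>m_0)\qquad\text{and}\qquad\DD_iV_{\ell,n}\quad(i\in\II,\ 1\le\ell\le k,\ n\ge0)
\]
and is stable under $\DD_0,\dots,\DD_m$ and all $[V_{\ell,n},\cdot\,]$. Put
\[
O(t,\mu)=\big\{x:\ \{F(t,x,\mu):F\in\JJ\}=\RR^d\big\}.
\]
\end{definition}
The condition $x\in O(t,\mu)$ is open in $(t,x,\mu)$. Neither the common fields nor the jump fields are themselves generators. They cannot be, as $X=B_1+Z$ shows when $Z$ is a L\'evy process with singular marginals.

\subsection{Flows on a torus}
Fix the process $\mu$. A \emph{periodic system} is an equation of the form \eqref{str} whose coefficients belong to $\CC$ and are periodic in $x$, together with $r\in(0,1]$ such that $|\nabla\gamma_\ell|\le\frac12$ for $|\zeta|\le r$. Atoms of $N$ with $|\zeta|>r$ are discarded. The coefficients need not be those of \eqref{MV}, but they are evaluated at $(t,\mu_t)$, and the $D_i$ keep their meaning.

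Let $\varphi_t$ be the flow of such a system on the torus $\TT$, started at a time $t_0$. We use the standard facts that $\varphi_t$ is a smooth diffeomorphism, c\`adl\`ag in every $C^K$, and that
\[
\rho_t=\|\varphi_t-\mathrm{id}\|_{C^K}+\|\varphi_t^{-1}-\mathrm{id}\|_{C^K}
\]
satisfies $\EE[\sup_t\rho_t^q\,|\,\FF_{t_0}]\le C_{K,q}$ for all $K,q$. See \cite{Ku}, and \cite{LM} for adapted coefficients.

Call a random field \emph{regular} if it is built from $\varphi_t$ and periodic elements of $\CC$ by finitely many sums, products, derivatives, compositions, and inversions of the diffeomorphisms $\varphi_t,\Gamma_{\ell,\zeta}$ or their Jacobians. It may depend smoothly on marks in $[-r,r]$. These operations are $C^2$ from a Sobolev space of high order to one of lower order. So \eqref{ito} and the It\^o formula in Hilbert space give, for regular $F$,
\begin{equation}\label{reg}
dF_t=F_t^{[0]}dt+\sum_{i\ge1}F_t^{[i]}\circ dB_i+\sum_\ell\int F_{t^-}^{[\ell,\zeta]}\widehat N_\ell(dt,d\zeta).
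\end{equation}
Here $F^{[i]}$ is computed by the chain rule from $\varphi^{[i]}=\beta_i\circ\varphi$ and $g^{[i]}=D_ig$ for $g\in\CC$. The field $F^{[\ell,\zeta]}=O(|\zeta|)$ is the change in $F$ when $\varphi$ is replaced by $\Gamma_{\ell,\zeta}\circ\varphi$. All these fields are again regular.

Fix $K$ so large that the norms used below of the finitely many fields in Section 3 are bounded by polynomials in $\rho_t$. Put $\tau_n=\inf\{t:\rho_t>n\}$. The It\^o isometry in a Sobolev space embedded in $C^1$ gives, for these fields,
\begin{equation}\label{hol}
\EE\big[\|F_{s+t}-F_s\|_{C^1}^2;\ s+t<\tau_n\big]\le Cn^Ct .
\end{equation}
For $F^{[\ell,\zeta]}$ the right side has an additional factor $\zeta^2$.

For a diffeomorphism $\Theta$ we write $\Theta^*F=(\nabla\Theta)^{-1}F\circ\Theta$ for vector fields and $\Theta_\#f=\det(\nabla\Theta^{-1})\,f\circ\Theta^{-1}$ for densities. The second operation extends to distributions, and on measures it is the image measure. A special case of \eqref{reg} is
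\begin{equation}\label{pull}
d(\varphi_t^*F)=\varphi_t^*\DD_0F\,dt+\sum_{i\ge1}\varphi_t^*\DD_iF\circ dB_i+\sum_\ell\int\varphi_{t^-}^*(\Gamma_{\ell,\zeta}^*F-F)\widehat N_\ell(dt,d\zeta).
\end{equation}

Finally we recall the Mecke formula \cite[Theorem 4.4]{LP}. If $N$ is a Poisson measure with intensity $\pi$ and $g$ is nonnegative or integrable, then
\[
\EE\sum_{z_1,\dots,z_q\text{ distinct atoms}}g(z,N)=\int\EE\, g\big(z,N+\delta_{z_1}+\dots+\delta_{z_q}\big)\,\pi^{\otimes q}(dz).
\]

\section{Integration by parts in the jump times}
In this section we fix a periodic system. We write $\|\cdot\|$ for the norm of $L^2(\TT)$ and
\[
\|f\|_\lambda=\|f\|+\lambda^{-1}\|\nabla f\|+\lambda^{-2}\|\nabla^2f\|,\qquad\lambda\ge1 .
\]

\subsection{One jump}
Add an atom $(s,\zeta)$ to $N_\ell$. This does not affect $\mu$, which depends on $\omega^0$ only. Hence, after time $s$, the flow becomes $\varphi_t\circ\Theta_s$, where
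\[
\Theta_s=\varphi_s^{-1}\circ\Gamma_{\ell,\zeta}\circ\varphi_s .
\]
Put $\Psi_s=\Theta_s^{-1}$ and
\[
H_i^{\ell,\zeta}=\beta_i+(\nabla\Gamma_{\ell,\zeta})^{-1}(D_i\gamma_\ell-\beta_i\circ\Gamma_{\ell,\zeta}),\qquad G_{i,s}=\varphi_s^*H_i^{\ell,\zeta}.
\]
The chain rule, applied to $\varphi\circ\Theta=\Gamma\circ\varphi$ and to $\Theta\circ\Psi=\mathrm{id}$, gives
\begin{equation}\label{G}
\Theta^{[i]}=\nabla\Theta\,G_i,\qquad\Psi^{[i]}=-G_i\circ\Psi .
\end{equation}
Differentiation in $\zeta$ gives
\begin{equation}\label{dz}
\partial_\zeta\Gamma_{\ell,\zeta}^*F=\Gamma_{\ell,\zeta}^*[V_\ell^\zeta,F],\qquad\partial_\zeta H_i^{\ell,\zeta}=\Gamma_{\ell,\zeta}^*\DD_iV_\ell^\zeta,\qquad H_i^{\ell,0}=0 .
\end{equation}
If $\Psi$ were differentiable in $s$, then $(G_{0,s}\cdot\nabla f)\circ\Psi_s$ would be an exact derivative, and its integral would be bounded in terms of $\|f\|$. The next lemma recovers part of this cancellation, also in the Brownian directions. The trivial bound is of order $\lambda$.

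\begin{lemma}{(Approximate integration by parts)}\label{ibp}\\
There are $\delta\in(0,\frac16]$ and $C$, depending only on the system and on $T$, with the following property. Let $|\zeta|\le r$, $i\in\II$, $n,\lambda\ge1$ and $t_0\le a<b\le T$. If $f$ is a smooth $\FF_a$-measurable function with $\|f\|_\lambda\le1$, then
\[
\EE\Big\|\int_a^b1_{s<\tau_n}(G_{i,s}\cdot\nabla f)\circ\Psi_s\,ds\Big\|\le Cn^C\lambda^{1-\delta}.
\]
\end{lemma}

\dproof
Write $\tau=\tau_n$, and let $\lesssim$ hide factors $Cn^C$. By \eqref{G} the integrand is $-v_s$, where
\[
v_s=1_{s<\tau}\,(\nabla f\circ\Psi_s)\cdot\Psi_s^{[i]},\qquad\|v_s\|\lesssim\lambda .
\]
If $i\ge1$, put $h=\lambda^{-4/3}$. If $i=0$, the jumps are thin, and we put $h=\lambda^{-\theta}$ with $\max(p,\frac23)<\theta<1$. We show that $v$ decorrelates over times of order $h$.

\emph{Step 1: A frozen model.} Fix $s\ge a$ and $0<t\le h$. Let $w=B(s+t)-B(s)$, and let $A$ be the antisymmetric matrix of L\'evy areas, so that
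\[
\tfrac12w_jw_{j'}+A_{j'j}=\int_s^{s+t}(B_{j'}(u)-B_{j'}(s))\circ dB_j(u).
\]
Define the polynomial
\[
Q(t,w,A)=\Psi_s+t\Psi_s^{[0]}+\sum_jw_j\Psi_s^{[j]}+\sum_{j,j'}\big(\tfrac12w_jw_{j'}+A_{j'j}\big)\Psi_s^{[j][j']} .
\]
Put $J=0$ if $i=0$, and otherwise
\[
J=\sum_{\ell'}\int_s^{s+t}\!\!\int\Psi_s^{[\ell',\zeta']}\widetilde N_{\ell'}(du,d\zeta').
\]
Let $R=\Psi_{s+t}-Q-J$. In the estimates of this step all integrals are stopped at $\tau$.

If $i\ge1$, then $R$ consists of terms of order $t$ and of martingale integrals of the increments $\Psi^{[j]}_u-\Psi^{[j]}_s$ and $\Psi^{[\ell',\zeta']}_{u^-}-\Psi^{[\ell',\zeta']}_s$. So \eqref{hol} gives
\begin{equation}\label{R1}
\EE[\lambda\|R\|_\infty;\ s+t<\tau]\lesssim\lambda t .
\end{equation}

If $i=0$, expand also $\Psi_u^{[j]}-\Psi_s^{[j]}$ by \eqref{reg}, with $\widehat N=N$. By \eqref{hol}, all terms of $R$ have $L^2(\Omega)$-norm $\lesssim t^{3/2}$, except two: the sum of the jumps of $\Psi$, and the $dB_j$-integrals of the accumulated jumps of $\Psi^{[j]}$. Let $S_u$ be the sum of $|\zeta'|$ over the atoms in $(s,u]$. By subadditivity of $x^p$,
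\[
\EE[\lambda S_{s+t}\wedge1]\le\lambda^p\,\EE S_{s+t}^p\le C\lambda^pt .
\]
The first exceptional term is $\lesssim S_{s+t}$. The second, stopped when $S$ exceeds $1/\lambda$, has $L^2(\Omega)$-norm $\lesssim t^{1/2}/\lambda$. Hence
\begin{equation}\label{R0}
\EE[\lambda\|R\|_\infty\wedge1;\ s+t<\tau]\lesssim\lambda t^{3/2}+\lambda^pt+t^{1/2}.
\end{equation}

\emph{Step 2: Replacing $v$.} On $\{s<\tau\}$ there is a $C^1$-ball around $\Psi_s$, of radius $\gtrsim1$, which consists of diffeomorphisms with Jacobian $\gtrsim1$. Choose a deterministic $c\gtrsim1$ such that $Q+J$ lies in this ball when $t,|w|,|A|,\|J\|_{C^1}\le2c$. We may assume $h\le c$, since otherwise $\lambda\lesssim1$. Let $\chi_c(w,A)$ be a smooth cutoff, equal to $1$ if $|w|,|A|\le c$ and supported where $|w|,|A|\le2c$, with gradient $\lesssim1$. Put
\[
\widehat v_t=1_{s<\tau}\,1_{\|J\|_{C^1}\le c}\ \chi_c(w,A)\ \partial\big[f\circ(Q(t,w,A)+J)\big],
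\]
where $\partial$ is the partial derivative in $w_i$ if $i\ge1$, and in $t$ if $i=0$.

By Chebyshev's inequality, outside an event of probability $\lesssim t+P(s<\tau\le s+t)$, one of two things holds. Either $s\ge\tau$ and $v_{s+t}=\widehat v_t=0$. Or $s+t<\tau$, all cutoffs equal $1$, and $\Psi_{s+t}$ lies in the ball. In the second case, integrating $\nabla^2f$ along the segment between the two maps gives
\[
\|\nabla f\circ\Psi_{s+t}-\nabla f\circ(Q+J)\|\lesssim\lambda\,(\lambda\|R\|_\infty\wedge1).
\]
Moreover $\EE[\|\Psi^{[i]}_{s+t}-\partial Q\|_\infty;\ s+t<\tau]\lesssim t^{1/2}$. By \eqref{R1}, \eqref{R0} and the choice of $h$, there is $\delta\in(0,\frac16]$ such that
\begin{equation}\label{app}
\EE\|v_{s+t}-\widehat v_t\|\lesssim\lambda\big(\lambda^{-2\delta}+P(s<\tau\le s+t)\big).
\end{equation}

\emph{Step 3: Integration by parts in the model.} Given $\FF_s$, the pair $(w,A)$ is independent of $J$. Its density $q_t$ is the heat kernel of the free nilpotent group of step two, and $q_1$ is a Schwartz function \cite[Chapter 1]{FS}. By Brownian scaling,
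\[
\|\partial_{w_j}q_t\|_{L^1}\le Ct^{-1/2},\qquad\|\partial_tq_t\|_{L^1}\le Ct^{-1}.
\]
Let $h'\le h$. If $i\ge1$, integration by parts in $w_i$ gives $\|\EE[\widehat v_t|\FF_s]\|\lesssim t^{-1/2}$, whose integral over $(0,h')$ is $\lesssim h^{1/2}=h\lambda^{2/3}$. If $i=0$, use the trivial bound for $t\le1/\lambda$ and integrate by parts in $t$ on the rest of $(0,h')$. The result is $\lesssim1+\log\lambda=h\lambda^\theta(1+\log\lambda)$. After decreasing $\delta$, we have in both cases
\begin{equation}\label{dec}
\Big\|\int_0^{h'}\EE[\widehat v_t|\FF_s]\,dt\Big\|\lesssim h\lambda^{1-2\delta}.
\end{equation}

\emph{Step 4.} Let $I=(a',b']\subset(a,b]$ have length at most $h$. Since $v_s$ is $\FF_s$-measurable, \eqref{app} and \eqref{dec} give
\[
\EE\Big\|\int_Iv_sds\Big\|^2=2\int_I\EE\Big\langle v_s,\int_0^{b'-s}v_{s+t}\,dt\Big\rangle ds\lesssim h^2\lambda^2\big(\lambda^{-2\delta}+P(\tau\in I)\big).
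\]
Divide $(a,b]$ into at most $C/h$ such intervals and add the square roots. Since $\sum_IP(\tau\in I)^{1/2}\le Ch^{-1/2}$, the sum is $\lesssim\lambda(\lambda^{-\delta}+h^{1/2})\lesssim\lambda^{1-\delta}$.
\fproof

\subsection{A block of jumps}
We use two kinds of perturbation of the private noise on a time interval $I=(a,b]$.
\begin{itemize}
\item A \emph{jump window} is given by $I$ and $(\ell,\zeta)$. Its parameter is $s\in I$, its maps are the $\Theta_s$ above, and its fields are $G_{i,s}$, $i\in\II$.
\item A \emph{Brownian window} is given by $I$ and one index $i>m_0$. Its parameter is $s\in[0,1]$. Let $\varphi^{(s)}$ be the flow with the additional drift $s\beta_i$ on $I$, which amounts to a shift of $B_i$. The maps and the single field are
\[
\Theta_s=\varphi_b^{-1}\circ\varphi_b^{(s)},\qquad G_{i,s}=\int_I(\varphi_u^{(s)})^*\beta_i\,du .
\]
They are smooth in $(s,x)$, and variation of constants gives $\partial_s\Theta_s=\nabla\Theta_s\,G_{i,s}$. With $\Psi_s=\Theta_s^{-1}$ we get
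\begin{equation}\label{exact}
(G_{i,s}\cdot\nabla f)\circ\Psi_s=-\partial_s(f\circ\Psi_s).
\end{equation}
\end{itemize}
A \emph{block} is a sequence of windows on disjoint intervals $I_1<\dots<I_q$. For parameters $s=(s_1,\dots,s_q)$ put
\[
\Pi_j=\Theta^{j-1}_{s_{j-1}}\circ\dots\circ\Theta^1_{s_1},\qquad\Theta_s=\Pi_{q+1},\qquad e_{j,i}=\Pi_j^*G^j_{i,s_j},\qquad M_s=\sum_{j,i}e_{j,i}e_{j,i}^T .
\]
If all $q$ perturbations are made, the flow after the block is $\varphi_t\circ\Theta_s$. Fix a smooth $\chi:\RR\to[0,1]$ which vanishes on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$. For $\eps>0$ define
\[
T_\eps f=\int(\Theta_s)_\#\big(\chi(\eps^{-1}\det M_s)f\big)\,ds .
\]

\begin{proposition}{(Smoothing by a block)}\label{block}\\
Let $\sigma\in\RR$ and let $f$ be a random element of $H^\sigma(\TT)$, measurable at the start of the block. Then $T_\eps f\in H^{\sigma+\delta/12}(\TT)$ a.s.
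\end{proposition}
The gain does not depend on the block or on $\eps$.\medskip

\dproof
Here $C_\omega$ denotes a finite random constant independent of $\lambda$. Write $f=\sum f_\lambda$, where $f_\lambda$, $\lambda=1,2,4,\dots$, are the dyadic Fourier projections. Where the cutoff is nonzero,
\[
\nabla f_\lambda=\sum_{j,i}M_s^{-1}e_{j,i}\,(e_{j,i}\cdot\nabla f_\lambda),\qquad e_{j,i}\cdot\nabla f_\lambda=(G^j_{i,s_j}\cdot\nabla F_j)\circ\Pi_j,
\]
with $F_j=f_\lambda\circ\Pi_j^{-1}$. Hence, up to a term of norm at most $C_\omega\|f_\lambda\|$, the gradient of $T_\eps f_\lambda$ is
\begin{equation}\label{grad}
\sum_{j,i}\int c_s^{j,i}\ \big[(G^j_{i,s_j}\cdot\nabla F_j)\circ\Psi^j_{s_j}\big]\circ\Psi^{j+1}_{s_{j+1}}\circ\dots\circ\Psi^q_{s_q}\,ds,
\end{equation}
where, with $\Psi_s=\Theta_s^{-1}$,
\begin{equation}\label{amp}
c^{j,i}_s=\det(\nabla\Psi_s)(\nabla\Psi_s)^T\big(\chi(\eps^{-1}\det M_s)M_s^{-1}e_{j,i}\big)\circ\Psi_s .
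\end{equation}

Fix $j,i$ and integrate first in $s_j$. The function $F_j$ does not depend on $s_j$, is measurable at the start of $I_j$, and satisfies $\|F_j\|_\lambda\le C_\omega\|f_\lambda\|$. The outer compositions do not depend on $s_j$ either, and have norm at most $C_\omega$ on $L^2$.

The amplitude $c_s^{j,i}$ anticipates the future, so we treat it pathwise. It is bounded by $C_\omega$. When $s_j$ changes from $u$ to $u'$, it changes by at most $C_\omega\Delta(u,u')$, where $\Delta$ is the $C^1$-distance between the values at $u$ and $u'$ of $\Theta^j$, $\Psi^j$ and the fields $G^j$. Divide the range of $s_j$ into $\Lambda=\lceil\lambda^{\delta/2}\rceil$ equal intervals $I$, and freeze the amplitude at their left endpoints. The $(j,i)$ term of \eqref{grad} then has norm at most $C_\omega\|f_\lambda\|R_\lambda$, where, with $\bar F=F_j/\|F_j\|_\lambda$ and $0/0=0$,
\[
R_\lambda=\int\sum_I\Big\|\int_I(G^j_{i,u}\cdot\nabla\bar F)\circ\Psi^j_u\,du\Big\|\,ds_1\cdots ds_{j-1}+\lambda\sum_I\int_I\Delta(u,\inf I)\,du .
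\]
For a jump window, Lemma \ref{ibp} and \eqref{hol} give
\[
\EE[R_\lambda;\ \tau_n>T]\le C_n\big(\Lambda\lambda^{1-\delta}+\lambda\Lambda^{-1/2}\big)\le C_n\lambda^{1-\delta/4}.
\]
For a Brownian window, \eqref{exact} gives $R_\lambda\le C_\omega(\Lambda+\lambda/\Lambda)$. In both cases $\sum_\lambda\lambda^{\delta/5-1}R_\lambda<\infty$ a.s., and so
\[
\|T_\eps f_\lambda\|_{H^1}\le C_\omega\lambda^{1-\delta/5}\|f_\lambda\| .
\]

Put $\sigma'=\sigma+\delta/12$. The operator $T_\eps$ is a.s. bounded on every Sobolev space, so $\|T_\eps f_\lambda\|_{H^{2\sigma'-1}}\le C_\omega\lambda^{2\sigma'-1}\|f_\lambda\|$. Interpolating between the last two bounds,
\[
\|T_\eps f_\lambda\|_{H^{\sigma'}}\le C_\omega\lambda^{\sigma'-\delta/10}\|f_\lambda\|\le C_\omega\lambda^{-\delta/60}\|f\|_{H^\sigma}.
\]
This is summable over dyadic $\lambda$.
\fproof

\section{A conditional H\"ormander theorem (I): Absolute continuity}
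We now come to the main result.

\begin{theorem}{(Conditional H\"ormander theorem)}\label{main}\\
Assume (A). Almost surely, for all $t\in(0,T]$, the restriction of $\mu_t$ to $O(t,\mu_t)$ is absolutely continuous with respect to Lebesgue measure.

In particular, if $\JJ$ spans $\RR^d$ at every $(t,x,\mu)$, then a.s. $\mu_t$ has a density for all $t\in(0,T]$, and this density solves \eqref{FPE} in the sense of distributions.
\end{theorem}

We first prove two lemmas for a periodic system. Let $y$ be an $\FF_{t_0}$-measurable point. Let $\VV(a,b)$ be the span of the following vectors:
\begin{itemize}
\item $(\varphi_s^*\beta_i)(y)$, for $a<s<b$ and $i>m_0$;
\item $(\varphi_{s^-}^*H_i^{\ell,\zeta})(y)$, for $i\in\II$ and the atoms $(s,\zeta)$ of $N_\ell$ with $a<s<b$, $1\le\ell\le k$.
\end{itemize}

\begin{lemma}\label{span}
Let $a\in[t_0,T)$. Almost surely, $(\varphi_a^*F)(y)\in\VV(a,b)$ for all $b>a$ and $F\in\JJ$.
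\end{lemma}

\dproof
The space $\VV_+=\bigcap_{b>a}\VV(a,b)$ is $\FF_a$-measurable, because the filtration is right-continuous. The stopping time $\tau=\inf\{b>a:\VV(a,b)\ne\VV_+\}\wedge T$ is larger than $a$, because dimensions are integers. Let $\xi$ be a bounded $\FF_a$-measurable vector orthogonal to $\VV_+$, and put $z_s^F=\xi\cdot(\varphi_s^*F)(y)$. Let $\NN$ be the space of periodic fields $F\in\CC$ with $z^F=0$ on $[a,\tau)$ a.s. Since $\JJ$ has a countable spanning set, it suffices to prove $\JJ\subset\NN$.

We begin with an observation. Let $F^\zeta$ be a smooth family of fields such that $z^{F^\zeta}_{s^-}=0$ at every atom $(s,\zeta)$ of $N_\ell$ with $a<s<\tau$. Then
\begin{equation}\label{obs}
\partial_\zeta^nF^\zeta|_{\zeta=0}\in\NN\quad\text{for all }n\ge0 .
\end{equation}
Indeed, the predictable set $\{(s,\zeta):a<s\le\tau,\ z^{F^\zeta}_{s^-}\ne0\}$ contains at most one atom, so its $ds\otimes\nu_\ell$-measure has expectation at most $1$. As $\nu_\ell$ is infinite near $0$, for a.e. $s\in(a,\tau)$ the zeros of $\zeta\mapsto z_s^{F^\zeta}$ accumulate at $0$. All derivatives at $0$ then vanish. Right-continuity in $s$ gives \eqref{obs}.

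Let $F\in\NN$ and use \eqref{pull}. The continuous quadratic variation of $z^F$ vanishes on $[a,\tau)$, so $\DD_iF\in\NN$ for $i\ge1$. Its jumps vanish too. So \eqref{obs} shows that $\NN$ is stable under the operators $S_n=\partial_\zeta^n\Gamma_{\ell,\zeta}^*|_{\zeta=0}$, where $S_0$ is the identity. By the choice of $\xi$, \eqref{obs} also applies to $H_i^{\ell,\zeta}$ for $i\in\II$. From \eqref{dz},
\[
S_{n+1}F=\sum_{j=0}^n\binom njS_{n-j}[V_{\ell,j},F],\qquad\partial_\zeta^{n+1}H_i^{\ell,\zeta}|_{\zeta=0}=\sum_{j=0}^n\binom njS_{n-j}\DD_iV_{\ell,j}.
\]
Induction on $n$ yields $[V_{\ell,n},F]\in\NN$, and $\DD_iV_{\ell,n}\in\NN$ for $i\in\II$. Clearly $\beta_i\in\NN$ for $i>m_0$.

It remains to treat $\DD_0F$. In the equation for $z^F$ the Stratonovich integrals vanish on $[a,\tau)$. The $\widehat N_\ell$-integral is the limit, as $\eta\to0$, of the sum of the jumps with $|\zeta|>\eta$ minus a multiple of $\int z_s^{[V_\ell,F]}ds$. Both are zero. Hence $\int z_s^{\DD_0F}ds$ vanishes on $[a,\tau)$, and $\DD_0F\in\NN$.
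\fproof

\begin{lemma}\label{null}
Let $t\in(t_0,T]$, and let $Z(\omega^0)\subset\TT$ be a jointly measurable family of Lebesgue null sets. Let $E$ be the event that $\VV(a,b)=\RR^d$ for all rational $a,b$ with $t_0<a<b<t$. Then $P(E\cap\{\varphi_t(y)\in Z\})=0$.
\end{lemma}

\dproof
Fix an integer $q\ge12d/\delta$ and $q$ successive disjoint rational subintervals of $(t_0,t)$. On $E$, each of them contains finitely many vectors of the two listed kinds which span $\RR^d$. By right-continuity, the times of the vectors of the first kind may be taken distinct from one another and from the chosen atoms. Each such vector may then be replaced by $\int_I(\varphi_u^*\beta_i)(y)du$ over a short rational interval $I$. Enclose each chosen atom in a short rational interval, so that all the intervals are disjoint.

There are only countably many resulting patterns of intervals and indices. Fix one. Let $U$ be $1_Z(\varphi_t(y))$ times the number of ways to choose one atom, with the prescribed index $\ell$, in each jump interval so that each of the $q$ groups of vectors spans $\RR^d$. It suffices to show $\EE U=0$.

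Shift the private Brownian motions as in the definition of a Brownian window. By the Cameron-Martin theorem it is enough that the expectation of the shifted $U$, integrated over the shift parameters, vanishes. By the Mecke formula this integral equals
\begin{equation}\label{mecke}
\int\EE\Big[\int1_Z(\varphi_t(y_q))\prod_{j=1}^q1\{\det M^{(j)}_{s^j}(y_{j-1})>0\}\,ds^1\cdots ds^q\Big]\,\nu(d\zeta).
\end{equation}
Here $\zeta$ is the list of marks and $\nu$ the product of their L\'evy measures. For fixed $\zeta$ the pattern consists of $q$ blocks, with maps $\Theta^{(j)}$, matrices $M^{(j)}$ and operators $T_\eps^{(j)}$, and we have put $y_0=y$ and $y_j=\Theta^{(j)}_{s^j}(y_{j-1})$. To obtain \eqref{mecke}, note that the $j$-th group of vectors of the perturbed flow consists of the fields $e$ of the $j$-th block at $y_{j-1}$, multiplied by the inverse Jacobian of the earlier blocks.

The inner integral in \eqref{mecke} is
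\[
\lim_{\eps\to0}\big(T_\eps^{(q)}\cdots T_\eps^{(1)}\delta_y\big)\big(\varphi_t^{-1}(Z)\big).
\]
The Dirac mass $\delta_y$ belongs to $H^{-d}$, and the output of each block is measurable at the start of the next. By Proposition \ref{block}, applied $q$ times for each $\eps=1/n$, the measure in this formula a.s. has an $L^2$ density. Since $\varphi_t^{-1}(Z)$ is a null set, \eqref{mecke} is zero.
\fproof

\noindent Proof of Theorem \ref{main}.\quad
For each integer $R$, multiply the fields of \eqref{str} by a compactly supported cutoff equal to $1$ on $\{|x|\le R+1\}$, and extend them with a large period. Choose $r$ so small that this is a periodic system. Before cutting off, replace $\beta_0$ by
\[
\beta_0-\sum_\ell V_\ell\int_{|\zeta|>r}\vartheta\,d\nu_\ell .
\]
This does not change $\JJ$: the correction is zero for thin jumps, and otherwise $\DD_0$ is not used in the generators and changes by multiples of $[V_\ell,\cdot\,]$. By local uniqueness,
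\begin{equation}\label{loc}
X(u)=\varphi_u(X(t_0))
\end{equation}
as long as $|X|<R$ on $[t_0,u]$ and no atom with $|\zeta|>r$ has occurred in $(t_0,u]$.

First fix $t$. The set
\[
Z=\big\{x:\limsup_{n\to\infty}n^d\mu_t(\{x':|x'-x|<1/n\})=\infty\big\}
\]
is jointly measurable, is Lebesgue null, and carries the singular part of $\mu_t$. Almost surely there is no atom at time $t$, and $(X,\mu)$ is continuous at $t$. Hence on $\{X(t)\in O(t,\mu_t)\}$ there are $R$ and a rational $t_0<t$ such that the conditions for \eqref{loc} hold on $[t_0,t]$ and $X(u)\in O(u,\mu_u)$ there. By Lemma \ref{span} the corresponding event $E$ occurs. Lemma \ref{null} and a countable union give $P(X(t)\in Z\cap O(t,\mu_t))=0$. This proves the assertion a.s. for fixed $t$.

Now fix $\omega^0$ outside a null set, so that the assertion holds at all rational times and the countably many identities \eqref{loc} hold $P^1$-a.s. Let $t\in(0,T]$ be arbitrary and let $Z$ be any null set. As before, on $\{X(t)\in Z\cap O(t,\mu_t)\}$ there are, $P^1$-a.s., $R$ and a rational $t_0\in(0,t)$ with
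\[
X(t_0)\in O(t_0,\mu_{t_0})\cap\varphi_t^{-1}(Z).
\]
Under $P^1$ the null set $\varphi_t^{-1}(Z)$ is independent of $X(t_0)$, since it depends only on the private noise after $t_0$. So this event has $P^1$-probability zero, and $\mu_t(Z\cap O(t,\mu_t))=0$.
\fproof

\begin{remark}\label{rem}
\begin{itemize}
\item Infinite activity cannot be dropped. If $m=m_0$ and all $\nu_\ell$ are finite, the paths without jumps give $\mu_t$ an atom.
\item Large jumps need not be invertible.
\item The dependence of the coefficients on $\mu_t$ was used only through continuity, \eqref{ito} and the chain rule for the $D_i$. So the theorem also holds if they depend instead on a finite-dimensional diffusion with bounded smooth coefficients, driven by the common noise. The $D_i$ are then its Stratonovich vector fields, with $\partial_t$ included in $D_0$.
\end{itemize}
\end{remark}

\section{Necessity of the bracket condition}
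In this section $\beta_0,\dots,\beta_m$ and $\gamma_1,\dots,\gamma_k$ in \eqref{str} are fixed and do not depend on $(t,\mu)$, while the L\'evy measures vary among the thin ones. Then $\JJ$ does not depend on the L\'evy measures.

\begin{theorem}{(Characterisation in the analytic case)}\label{conv}\\
Suppose in addition that these coefficients are real analytic in $(x,\zeta)$. The following are equivalent:
\begin{itemize}
\item[(a)] $\JJ$ spans $\RR^d$ at every point.
\item[(b)] For every $x_0$ and all thin infinite $\nu_1,\dots,\nu_k$, a.s. $\mu_t$ has a density for all $t\in(0,T]$.
\end{itemize}
If $\JJ$ does not span at $x_0$ and $\nu_\ell=\sum_{n\ge1}\delta_{\exp(-n^3)}$ for all $\ell$, then the expected mass of the singular part of $\mu_t$ tends to $1$ as $t\to0$.
\end{theorem}

\dproof
By Theorem \ref{main}, only the last statement needs proof. We find a stopping time $\tau>0$ and null sets $Z_t(\omega^0)$ such that $X(t)\in Z_t$ a.s. on $\{t<\tau\}$. The expected singular mass is then at least $P(\tau>t)$.

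Let $\mathfrak g$ be the Lie algebra generated by all $\beta_i$ and $V_{\ell,n}$. By the Jacobi identity, $\JJ$ is an ideal of $\mathfrak g$. Near $x_0$ and for small $\zeta$ we have $V_\ell^\zeta=\sum_n\zeta^nV_{\ell,n}/n!$, and $\Gamma_{\ell,\zeta}$ is the flow in $\zeta$ of this field.

Suppose first that $\mathfrak g(x_0)\ne\RR^d$. By Nagano's theorem \cite{N}, a Lie algebra of analytic fields has an integral manifold through each point, whose tangent spaces are the values of the algebra. The one through $x_0$ has dimension less than $d$. The fields $\beta_i$ and $V_\ell^\zeta$ are tangent to it near $x_0$. So $X$ stays on it until it leaves a neighbourhood of $x_0$ or makes a large jump.

Suppose next that $\mathfrak g(x_0)=\RR^d$. For $G\in\mathfrak g$ and $F\in\JJ$, the function $s\mapsto((e^{sG})^*F)(x)$ is analytic, with Taylor coefficients in $\JJ(x)$. Hence the flows of $\mathfrak g$ preserve $\dim\JJ(x)$. Their orbit through $x_0$ is open, so $\JJ$ has constant rank less than $d$ near $x_0$. By Frobenius' theorem there are local coordinates $(x',x'')$ in which $\JJ$ spans exactly the $x'$-directions.

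Since $\JJ$ is an ideal, the fields of $\mathfrak g$ project to the $x''$-space. So do $V_\ell^\zeta$ and $\Gamma_{\ell,\zeta}$ for small $\zeta$. Denote projections by bars. By the definition of $\JJ$ we have $\bar\beta_i=0$ for $i>m_0$, and $[\bar\beta_i,\bar V_\ell^\zeta]=0$ for $0\le i\le m$. Hence each $\bar\Gamma_{\ell,\zeta}$ preserves each $\bar\beta_i$.

Let $Y$ solve $dY=\bar\beta_0(Y)dt+\sum_{i\le m_0}\bar\beta_i(Y)\circ dB_i$ from $x_0''$. It depends on $\omega^0$ only. Let $R_t$ be the time-ordered composition of the maps $\bar\Gamma_{\ell,\zeta}$ over the atoms up to time $t$. As long as the sum of the marks is small, this composition converges in $C^3$ near $x_0''$ and preserves each $\bar\beta_i$. By It\^o's formula, $R_t(Y_t)$ solves the projected equation. Therefore $X''(t)=R_t(Y_t)$ up to a stopping time $\tau>0$.

Almost surely, for all large $n$, at most $n^2$ atoms in $[0,T]$ have a mark $\exp(-j^3)$ with $j\le n$. Deleting all other atoms then changes $R_t(Y_t)$ by $O(\exp(-n^3))$. So, for all large $n$, $X''(t)$ lies in a union of at most $(kn+1)^{n^2}$ balls of radius $n\exp(-n^3)$, whose centres depend on $Y_t$ only. The volumes of these unions tend to zero. Their limit inferior is thus a null set depending only on $\omega^0$, and its preimage in the chart is the required $Z_t$.
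\fproof

\section{A conditional H\"ormander theorem (II): Smoothness}

\begin{theorem}{(Smooth conditional densities)}\label{smooth}\\
Assume (A). Suppose that the coefficients are periodic in $x$, that each $\nu_\ell$ is carried by $[-1,1]$, and that $|\nabla\gamma_\ell|\le\frac12$ for $|\zeta|\le1$. Suppose that finitely many fields of the form
\[
F=\DD_{i_1}\cdots\DD_{i_j}V_\ell,\qquad j\ge1,\quad1\le i_1,\dots,i_j\le m,
\]
satisfy $\sum_F(\xi\cdot F(t,x,\mu))^2\ge c|\xi|^2$ for some $c>0$ and all $\xi,t,x,\mu$. If
\begin{equation}\label{log}
\lim_{\eta\to0}\frac{\nu_\ell(|\zeta|>\eta)}{\log(1/\eta)}=\infty\quad\text{for every }\ell,
\end{equation}
then a.s., for all $t\in(0,T]$, the image $\bar\mu_t$ of $\mu_t$ on the torus has a $C^\infty$ density.
\end{theorem}

Here the equation is itself a periodic system. Fix $a<b$ and start the flow at $t_0=a$. Call an atom \emph{marked} if its time lies in $(a,b]$ and $|\zeta|>\eta$. Put
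\[
M=\sum_{\text{marked }(s,\ell,\zeta)}\ \sum_{i=1}^me\,e^T,\qquad e=\varphi_{s^-}^*H_i^{\ell,\zeta}.
\]

\begin{lemma}\label{small}
Under the assumptions of Theorem \ref{smooth}, the smallest eigenvalue of $M(y)$ is at least $\eta^7$ outside an event of $\FF_a$-conditional probability $C\eta$, uniformly in $y\in\TT$.
\end{lemma}

\dproof
For nonzero marks $\zeta_1,\dots,\zeta_k$ put
\[
\mathcal B_0=\{H_i^{\ell,\zeta_\ell}/\zeta_\ell:\ i\ge1,\ \ell\le k\},\qquad\mathcal B_{j+1}=\mathcal B_j\cup\{\DD_iF:\ F\in\mathcal B_j,\ i\ge1\}.
\]
By \eqref{dz}, $H_i^{\ell,\zeta}/\zeta\to\DD_iV_\ell$ with all derivatives as $\zeta\to0$. So there are $j_0$ and $r_0>0$ such that $\mathcal B_{j_0}$ spans uniformly whenever all $|\zeta_\ell|\le r_0$.

Fix $u\in[a,b)$ and write $P_u$ for conditional probability given $\FF_u$. Let $\xi$ be $\FF_u$-measurable with $|(\nabla\varphi_u(y))^{-T}\xi|=1$. Put $z_s^F=\xi\cdot(\varphi_s^*F)(y)$ and $z_s^j=\max_{F\in\mathcal B_j}|z_s^F|$. We claim that for each $h>0$, uniformly in the marks and in $s\in[u+h,b]$,
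\begin{equation}\label{sb}
P_u(z_s^j\le\eta)\le C_h\eta^{\kappa_j},\qquad\kappa_j=8^{j-j_0}.
\end{equation}
For $j=j_0$ this follows from the moments of the flow started at $u$. Assume it for $j+1$, let $\eta$ be small, and put $s'=s-\eta$. Outside an event of probability $C\eta^{\kappa_j}$ there is $F\in\mathcal B_j$ such that $|z_{s'}^F|>\eta^{1/8}$, or $|z_{s'}^{\DD_iF}|>\eta^{1/8}$ for some $i\ge1$. In the first case, Chebyshev's inequality bounds the probability of $|z_s^F|\le\eta$ by $C\eta^{3/4}$. In the second case, freezing the coefficients of \eqref{pull} at $s'$ gives
\[
z_s^F=z_{s'}^F+\sum_iz_{s'}^{\DD_iF}\,(B_i(s)-B_i(s'))+J+R .
\]
Here the jump integral $J$ is independent of the Brownian increments given $\FF_{s'}$, and $\EE_uR^2\le C\eta^2$. The Gaussian term has standard deviation at least $\eta^{5/8}$. So the probability of $|z_s^F|\le\eta$ in this case is at most $C\eta^{3/4-5/8}+P_u(|R|>\eta^{3/4})\le C\eta^{1/8}$. This proves \eqref{sb}.

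Call $(s,\ell,\zeta)$ \emph{good} if $\eta<|\zeta|\le r_0$ and $|\xi\cdot(\varphi_{s^-}^*H_i^{\ell,\zeta})(y)|>\eta^2$ for some $i\ge1$. Let $\pi_\ell(s)$ be the $\nu_\ell$-proportion of marks in $\{\eta<|\zeta|\le r_0\}$ that are not good at time $s$. Integrating \eqref{sb} with $j=0$ over the marks gives $\EE_u\prod_\ell\pi_\ell(s)\le C\eta^{\kappa_0}$. By Markov's inequality, outside an event of probability $C\eta^{\kappa_0}$, we have $\min_\ell\pi_\ell(s)\le\frac12$ for at least half of the times $s\in[u+h,u+2h]$. The total intensity of good triples in $(u,u+2h]$ is then at least
\[
n(\eta)=\tfrac h4\min_\ell\nu_\ell(\eta<|\zeta|\le r_0).
\]
The indicator that no good atom has yet occurred, multiplied by the exponential of the accumulated intensity, is a martingale. Hence, by \eqref{log},
\[
P_u\big(\text{no good atom in }(u,u+2h]\big)\le C\eta^{\kappa_0}+e^{-n(\eta)}\le C\eta^{\kappa_0}.
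\]

Let $\xi_0$ be a deterministic unit vector. Divide $(a,b]$ into $q$ equal intervals and apply this bound on each, with $\xi$ the appropriate multiple of $\xi_0$. Outside an event of probability $C\eta^{q\kappa_0}$ we get
\[
\xi_0^TM(y)\xi_0\ge\eta^4/\sup_u|\nabla\varphi_u(y)|^2 .
\]
Outside an event of probability $C\eta$, both $\sup_u|\nabla\varphi_u(y)|$ and $|M(y)|$ are at most $1/\eta$. Let $\xi_0$ run through an $\eta^8$-net of the sphere, and choose $q\kappa_0\ge8d+1$. Outside an event of probability $C\eta$, the smallest eigenvalue is then at least $\eta^6-2\eta^7\ge\eta^7$ for small $\eta$.
\fproof

\noindent Proof of Theorem \ref{smooth}.\quad
Put $Sf=\EE^1[(\varphi_b)_\#f]$, so that $\bar\mu_b=S\bar\mu_a$. We claim that there is $\eps>0$, \emph{independent of $a$ and $b$}, such that
\begin{equation}\label{gain}
\EE\|Sf\|_{H^1}\le C_{a,b}\,\lambda^{1-\eps/2}
\end{equation}
for every smooth $\FF_a$-measurable $f=f(\omega^0)$ with $\|f\|_\lambda\le1$.

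Take $\eta=\lambda^{-\eps}$ and $\chi_M=\chi(\eta^{-7d}\det M)$. Up to a term of bounded expected norm, the gradient of $(\varphi_b)_\#f$ is $U\nabla f$, where
\[
Ug=\det(\nabla\varphi_b^{-1})(\nabla\varphi_b^{-1})^Tg\circ\varphi_b^{-1}.
\]
Lemma \ref{small} and the Cauchy-Schwarz inequality give $\EE\|U((1-\chi_M)\nabla f)\|\le C\lambda\eta^{1/2}$. For the rest, write $\chi_M\nabla f=\sum\chi_MM^{-1}e\,(e\cdot\nabla f)$ and apply the Mecke formula under $P^1$:
\begin{equation}\label{m2}
\EE^1U(\chi_M\nabla f)=\sum_{\ell,i}\int_{|\zeta|>\eta}\EE^1\Big[\int_a^bc_s\,\big[(G_{i,s}\cdot\nabla f)\circ\Psi_s\big]\circ\varphi_b^{-1}ds\Big]\nu_\ell(d\zeta).
\end{equation}
The amplitude $c_s$ is as in \eqref{amp}, with the map $\Psi_s\circ\varphi_b^{-1}$, the field $G_{i,s}$, the threshold $\eta^{7d}$ and the matrix
\[
\sum_{\text{marked before }s}ee^T+\sum_{j=1}^mG_{j,s}G_{j,s}^T+\sum_{\text{marked after }s}(\Theta_s^*e)(\Theta_s^*e)^T .
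\]

Let $E$ be the event that $\tau_{\lceil1/\eta\rceil}>b$ and that there are at most $\eta^{-3}$ marked atoms. Since $\nu_\ell(|\zeta|>\eta)\le C\eta^{-2}$, the complement has probability $O(\eta^q)$ for every $q$. By the moment bounds it contributes $O(1)$ to the expected norm of \eqref{m2}.

On $E$ the amplitude is bounded by $C\eta^{-C}$. Between consecutive marked atoms it is Lipschitz, with constant $C\eta^{-C}$, for the distance $\Delta$ used in Proposition \ref{block}. Freeze it on $\Lambda=\lceil\lambda^{\delta/2}\rceil$ intervals as in that proof, and use the trivial bound on the intervals that contain a marked atom. By Lemma \ref{ibp} and \eqref{hol}, the contribution of $E$ is at most
\[
C\eta^{-C_1}\big(\Lambda\lambda^{1-\delta}+\lambda\Lambda^{-1/2}+\lambda\Lambda^{-1}\big)\le C\lambda^{1+C_1\eps-\delta/4},
\]
where $C_1$ does not depend on $a,b,\eps$. Choosing $(C_1+1)\eps=\delta/4$ proves \eqref{gain}.

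Apply \eqref{gain} to the normalised dyadic pieces $f_\lambda$ of $\bar\mu_a$. It follows that a.s. $\|Sf_\lambda\|_{H^1}\le C_\omega\lambda^{1-\eps/3}\|f_\lambda\|$ for all dyadic $\lambda$. By the moments of the flow, $S$ is a.s. bounded on every $H^\sigma$, uniformly in $b$. The interpolation in Proposition \ref{block} now shows that $\bar\mu_a\in H^\sigma$ a.s. implies $\bar\mu_b\in H^{\sigma+\eps/7}$ a.s. Dividing $[0,t]$ into arbitrarily many intervals, we find that $\bar\mu_t$ is a.s. smooth at every rational $t>0$. The uniform boundedness of $S$ extends this to all $t\in(0,T]$.
\fproof

The order of growth in \eqref{log} cannot be lowered. The following argument is the conditional form of that for \cite[Theorem 1.4]{K1}.

\begin{proposition}\label{sharp}
Assume (A), let $m=m_0$, and suppose that
\[
\kappa=\limsup_{\eta\to0}\ \sum_\ell\nu_\ell(|\zeta|>\eta)/\log(1/\eta)<\infty .
\]
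If $1<q\le\infty$ and $\kappa t<d(1-1/q)$, then a.s. $\mu_t$ has no density in $L^q_{\rm loc}$. The same holds for its image on a torus.
\end{proposition}

\dproof
The jumps are thin. Let $X^0$ solve \eqref{str} with the same process $\mu$ and without the jump term. It depends on $\omega^0$ only. Let $E_\eta$ be the event that no atom with $|\zeta|>\eta$ occurs before $t$. For $\eps>0$ and small $\eta$ we have $P^1(E_\eta)\ge\eta^{(\kappa+\eps)t}$. Gronwall's inequality gives
\[
\EE\big[|X(t)-X^0(t)|^2\,\big|\,E_\eta\big]\le C\sum_\ell\Big[\int_{|\zeta|\le\eta}\zeta^2d\nu_\ell+\Big(\int_{|\zeta|\le\eta}|\zeta|d\nu_\ell\Big)^2\Big]\le C\eta^2\log^2\frac1\eta .
\]
By Chebyshev's inequality and the Borel-Cantelli lemma, a.s. the ball of radius $\eta^{1-\eps}$ around $X^0(t)$ has $\mu_t$-mass at least $\frac12\eta^{(\kappa+\eps)t}$ for all small dyadic $\eta$. An $L^q$ density would give it mass $O(\eta^{(1-\eps)d(1-1/q)})$. For small $\eps$ this is a contradiction.
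\fproof

In particular, if $\kappa=0$ and $m=m_0$, a density provided by Theorem \ref{main} lies in no $L^q_{\rm loc}$ with $q>1$.

\section{Examples}\label{ex}
Let $Z(t)=\int_0^t\int\zeta\widetilde N(ds,d\zeta)$, where $\nu$ is any infinite L\'evy measure on $[-1,1]$. In all the examples $Z$ is the only private noise. Some of the coefficients are unbounded. In that case we cut them off outside large sets, apply Theorem \ref{main} (in the form of Remark \ref{rem} where needed), and let the sets increase.

\subsection{Densities created by the interaction}
Write $\bar X(t)=\EE^1X(t)$. The linear-quadratic model of \cite[Section 6.1]{AO}, without its private Brownian term and under a linear feedback with smooth gains $k_1,k_2$, is
\[
dX=(k_1(t)X+k_2(t)\bar X)dt+\theta\,dB_1+\bar X\,dZ .
\]
Here $d\bar X=(k_1+k_2)\bar Xdt+\theta dB_1$ and $V=\bar X$. The ordinary bracket $[\beta_1,V]$ is zero, but $\DD_1V=D_1V=\theta$. So for $\theta\ne0$ the conditional law a.s. has a density at all positive times.

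The corresponding consumption model of \cite[Section 6.2]{AO}, with smooth deterministic rates $\rho$ and $c$, is
\[
dX=(\rho(t)-c(t))\bar Xdt+\theta\bar X\,dB_1+\bar X\,dZ,\qquad x_0>0 .
\]
No coefficient depends on $x$, so every ordinary bracket vanishes. However, $\bar X$ stays positive and $\DD_1V=\theta\bar X$. Again there is a density whenever $\theta\ne0$.

If instead $\theta=0$ and $\rho=c$, then $X=x_0(1+Z)$. For $\nu=\sum_n\delta_{\exp(-n^3)}$ this has a singular law, by the covering argument in Theorem \ref{conv}. Thus an arbitrarily weak common noise makes the law absolutely continuous, even though we condition on that noise.

\subsection{Two scalar noises in any dimension}
Let $C$ be a $d\times d$ matrix, let $v\in\RR^d$, and consider
\[
dX=CX\circ dB_1+v\,dZ .
\]
Then $\DD_1^jV=(-C)^jv$. If $Cv,\dots,C^dv$ span $\RR^d$, the law of $X(t)$ given $B_1$ a.s. has a density on $\RR^d$ for all $t>0$.

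\subsection{A smooth density from a singular noise}
On the circle consider $dX=\sin X\circ dB_1+dZ$. Here $\DD_1V=-\cos x$ and $\DD_1^2V=1$. The measure $\nu=\sum_nn\,\delta_{1/n!}$ satisfies \eqref{log}, while $Z(t)$ has a singular law for every $t$ \cite[Example 2.3]{K1}. By Theorem \ref{smooth}, the conditional density is a.s. smooth for all $t>0$. For $\nu=\sum_n\delta_{2^{-n}}$ there is still a density, but by Proposition \ref{sharp} it is a.s. unbounded at each $t<\log2$.

\section{Summary}
\begin{itemize}
\item Averaging over the time of a private jump allows an approximate integration by parts, although the common noise makes the dependence on that time rough.
\item For bounded smooth coefficients and any infinite L\'evy measures, the conditional law is absolutely continuous wherever the brackets $\JJ$ span. This gives a checkable condition for the hypothesis in \cite[Section 5]{AO}.
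\item For analytic coefficients independent of time and law, the condition characterises absolute continuity from all starting points and for all thin infinite L\'evy measures.
\item Under the periodicity, jump and uniform bracket assumptions of Theorem \ref{smooth}, a superlogarithmic jump rate gives a smooth density, and a logarithmic one need not.
\end{itemize}

\section{Appendix: The It\^o formula in the law}
Formula \eqref{ito} is of a known type; see Guo \& Zhang \cite{GZ}. We include the argument because our jumps may have infinite variation.

Let $\mathcal H$ be the Sobolev space of integer order $n>d/2+2$ on $\RR^d$ with weight $(1+|v|)^{-d-1}$. It contains the functions with $n$ bounded derivatives, and
\[
|\nabla^jg(v)|\le C(1+|v|)^{(d+1)/2}\|g\|_{\mathcal H},\qquad j\le2 .
\]
Since $X$ has moments of all orders, \eqref{FPE} shows that $\mu$ is a continuous It\^o process in the dual of $\mathcal H$. For $F\in\CC$ and $\varrho=\mu'-\mu$ we have
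\[
F(\mu')-F(\mu)=\langle\varrho,\delta F(\mu)\rangle+\int_0^1(1-\theta)\langle\varrho\otimes\varrho,\delta^2F(\mu+\theta\varrho)\rangle d\theta .
\]
By dominated convergence, $\delta F$ and $\delta^2F$ are bounded and continuous with values in $\mathcal H$ and $\mathcal H\otimes\mathcal H$. Summing this expansion along partitions, as in the usual proof of It\^o's formula, gives
\[
dF=\Big(D_0F+\tfrac12\sum_iD_i^2F\Big)dt+\sum_iD_iF\,dB_i .
\]
The same argument applies to every derivative of $F$ in $y$.

The class $\CC$ is stable under products, differentiation and integration of one variable against $\mu$. The jump part of $Lg$ is a sum of terms
\[
\int\!\!\int_0^1(1-\theta)\,\gamma_\ell^T\,\nabla^2g(v+\theta\gamma_\ell)\,\gamma_\ell\,d\theta\,\nu_\ell(d\zeta),
\]
and $\gamma_\ell$ and all its derivatives in $(t,x,\mu)$ are $O(|\zeta|\wedge1)$. Hence each $D_i$ preserves $\CC$. Applying the formula for $dF$ to $D_iF$ converts it into \eqref{ito}.

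Finally, the term of $D_i^2F$ that contains $\delta^2F$ cancels the other such term in the definition of $D_0F$. So every $D_iF$ is a linear functional of $(\partial_tF,\delta F)$, and $D_i$ obeys the first order chain rule.

\end{document}
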